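# Nearly optimal preconditioning of the generalized Gauss-Seidel method for symmetric absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a left preconditioner can accelerate the generalized Gauss-Seidel (GGS) method for the absolute value equation $Ax-|x|=b$. Speed is measured by the contraction factor of one sweep, in the best norm and uniformly in $b$. For every $A$ with $\sigma_{\min}(A)>1$, a convex program yields a preconditioner, dense in general, for which the method converges globally at an explicit rate. If $A$ is also symmetric, the optimal factor over all preconditioners lies between $\frac{\chi-1}{\chi+1}$ and its square root, where $\chi$ is the basis constant of the ordered unit vectors in the inner product defined by $(A+I)^{-1}(A-I)$. The lower bound holds for all stationary methods made of linear operations and one triangular absolute value solve per step, whatever their memory. Neither exponent can be improved. For symmetric Toeplitz matrices with bounded symbol $1+f$, $0\le f\not\equiv0$, a factor bounded away from one independently of the dimension is attainable exactly when $f$ is a Muckenhoupt $A_2$ weight.

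**Keywords:** Absolute value equation, Gauss-Seidel iteration, Optimal preconditioner, Lower bound, Matrix completion.

**AMS Subject Classification:** 65F08, 65F10, 65H10, 90C33.

## 1 Introduction

We study the absolute value equation (AVE)

$$Ax-|x|=b, \tag{1}$$

with $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $n\ge2$. If $A+I$ is nonsingular, then (1) is equivalent to a linear complementarity problem (LCP) with the matrix

$$M=(A+I)^{-1}(A-I). \tag{2}$$

Mangasarian and Meyer [20] proved that (1) is uniquely solvable for every $b$ when $\sigma_{\min}(A)>1$. For symmetric $A$ this condition is also necessary (see the survey [12]), and it says that $M$ is positive definite. After scaling, every symmetric positive definite LCP arises in this way.

Many methods for (1) evaluate $|x|$ once per step and otherwise use linear operations. Examples are the Picard [21], Picard-HSS [23], SOR-like [14] and Douglas-Rachford [3] methods. The Picard method contracts with the factor $\|A^{-1}\|_2$. For a symmetric positive definite LCP with condition number $\kappa$, the optimally scaled modulus method [4] contracts with the factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

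Edalatpour, Hezari and Salkuyeh [6] observed that a lower triangular AVE can be solved exactly by forward substitution, and based the generalized Gauss-Seidel (GGS) method on this fact. They also applied it to the preconditioned equation $PAx-P|x|=Pb$. For a general $P$, write

$$PA=L_1-U_1,\qquad P=L_2-U_2,$$

with $L_1,L_2$ lower triangular and $U_1,U_2$ strictly upper triangular. The preconditioned GGS (PGGS) method is

$$L_1x^{(k+1)}-L_2|x^{(k+1)}|=U_1x^{(k)}-U_2|x^{(k)}|+Pb. \tag{3}$$

In [6] the preconditioner is an upper triangular matrix $P_\beta$ taken from Kotakemori et al. [15]. Large gains were observed, and their theoretical analysis was left open. The convergence theory of GGS has since been developed by Guo [8] and by Luo et al. [18]. Xie, Qi and Han [25] used convex programming to find left multipliers that certify solvability.

For a linear system it is pointless to ask for the best of all preconditioners, since $P=A^{-1}$ gives the solution in one step. For (1) the question is meaningful, because $P$ also acts on $|x|$ and cannot in general make both $PA$ and $P$ lower triangular. We answer it for symmetric $A$, up to a factor two in the rate.

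Let $\Pi_j$ be the projection onto the first $j$ coordinates, and let $\chi=\max_j\|\Pi_j\|_M$. Let $q_{\rm PGGS}(A)$ be the infimum of the convergence factors of (3) over all $P$. Let $q_{\rm all}(A)$ be the infimum over all stationary methods that use linear operations and one lower triangular absolute value solve per step. Convergence factors are taken in the best norm and uniformly in $b$ (Definition 2). Our main result is that, for symmetric $A$ with $\sigma_{\min}(A)>1$,

$$\frac{\chi-1}{\chi+1}\ \le\ q_{\rm all}(A)\ \le\ q_{\rm PGGS}(A)\ \le\ \sqrt{\frac{\chi-1}{\chi+1}}. \tag{4}$$

The upper bound is constructive, and a version of it holds without symmetry. It never exceeds the Picard and modulus factors quoted above, and it can be much better. For discrete fractional Laplacians of order less than one, PGGS attains a mesh-independent factor. We prove that this is impossible for stationary methods that evaluate all of $|x|$ at once.

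The tools behind the upper bound have a history. The contraction estimate is of Peaceman-Rachford type [17], with a triangular matrix in place of the step size; nonsymmetric metrics in splitting methods also appear in [16]. Finding this matrix is a finite analogue of Helton's distance problem in the Poincaré metric [11], and the answer has the cut-by-cut form of Arveson's distance formula [1]. We solve it with the band completion theorem [5, 7]. The idea of maximizing an entropy to force additional structure comes from [5] and [2].

Section 2 collects definitions and lemmas. The preconditioner is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 treats Toeplitz and grid problems, and Section 6 concludes.

## 2 Preliminaries

For symmetric matrices, $X\succ Y$ means that $X-Y$ is positive definite, and $X\succeq Y$ that it is positive semidefinite. For $M\succ0$ we put $\|x\|_M=(x^\top Mx)^{1/2}$ and use the same symbol for the induced matrix norm. The spectral radius is $\rho(\cdot)$. The set of matrices $S=\operatorname{diag}(s_1,\dots,s_n)$ with $s_i=\pm1$ is denoted by $\mathcal S$.

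If $|t|<1$, the scalar equation $x-t|x|=s$ has the unique solution $s/(1-t)$ for $s\ge0$ and $s/(1+t)$ for $s<0$ (compare [6, Lemma 5]). Hence, if $T$ is lower triangular and all $|t_{ii}|<1$, the map $x\mapsto x-T|x|$ is a piecewise linear homeomorphism of $\mathbb R^n$, inverted by forward substitution.

We call $P$ *admissible* if it is nonsingular and $|p_{ii}|<|(PA)_{ii}|$ for all $i$. Then (3) is well defined.

**Definition 1.** A *one-sweep method* for $A$ is an iteration on a state $u\in\mathbb R^p$ of the form

$$x^{(k+1)}-T|x^{(k+1)}|=Ru^{(k)}+R_0b,\qquad u^{(k+1)}=Gu^{(k)}+H|x^{(k+1)}|+H_0b, \tag{5}$$

where $T$ is lower triangular and all $|t_{ii}|<1$. The dimension $p$ and the six matrices may depend on $A$ in any way, but not on $b$ or $k$. We require consistency: whenever $x$ solves (1), there is a $u$ such that (5) holds with $x^{(k+1)}=x$ and $u^{(k)}=u^{(k+1)}=u$.

A term linear in $x^{(k+1)}$ may be allowed in the second equation, since the first equation eliminates it. Thus PGGS with an admissible $P$ is a one-sweep method, with $T=L_1^{-1}L_2$ and $u^{(k)}=x^{(k+1)}-T|x^{(k+1)}|$.

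The Picard, SOR-like and exact Douglas-Rachford methods with fixed parameters are one-sweep methods with $T=0$. So is Picard-HSS with a fixed number of inner steps, and constant momentum terms may be added to any of these. The generalized Newton method is not of this form.

For $S\in\mathcal S$ put

$$X_S=(I-TS)^{-1}R,\qquad B_S=G+HSX_S .$$

**Lemma 1.** *For a one-sweep method, a norm on $\mathbb R^p$ and $q\ge0$, the following are equivalent.*

*(a) $\|B_S\|\le q$ for all $S\in\mathcal S$.*

*(b) For every $b$, the map $u^{(k)}\mapsto u^{(k+1)}$ is $q$-Lipschitz.*

*(c) For every $b$, every fixed point $u^*$ of this map and every $u^{(k)}$, we have $\|u^{(k+1)}-u^*\|\le q\|u^{(k)}-u^*\|$.*

*Proof.* The map is continuous and piecewise affine, with linear parts $B_S$. Hence (a) implies (b), and (b) clearly implies (c).

Given $S$, let $x^*=(s_1,\dots,s_n)^\top$ and $b=Ax^*-|x^*|$. Consistency provides a fixed point $u^*$ with output $x^*$. Near $u^*$ the map is affine with linear part $B_S$, so (c) implies (a). □

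**Definition 2.** The *convergence factor* of a one-sweep method is

$$\hat q=\inf_{\|\cdot\|}\ \max_{S\in\mathcal S}\|B_S\|,$$

where the infimum is over all norms on $\mathbb R^p$. We write $q_{\rm all}(A)$ for the infimum of $\hat q$ over all one-sweep methods, and $q_{\rm PGGS}(A)$ for its infimum over (3) with admissible $P$.

**Remark 1.** By [22], $\hat q$ is the joint spectral radius of the matrices $B_S$. For PGGS,

$$B_S=L_1^{-1}(U_1-U_2S)(L_1-L_2S)^{-1}L_1 .$$

Suppose that $x^{(k)}\mapsto x^{(k+1)}$ is $q$-Lipschitz in a fixed norm for all $b$, which is the kind of estimate that the arguments of [6] produce. Varying $b$ shows that all matrices $(L_1-L_2S')^{-1}(U_1-U_2S)$ have norm at most $q$. Regrouping products of the $B_S$ then gives $\hat q\le q$. A lower bound on $\hat q$ therefore limits all such estimates. It is not a lower bound on the asymptotic rate of an individual run.

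**Lemma 2.** [5, 7] *Suppose that the entries $h_{il}=h_{li}$ with $|i-l|<n$ of a real matrix of order at least $n$ are prescribed. The matrix has a symmetric positive definite completion if and only if every principal submatrix on $n$ consecutive indices is positive definite.*

Let $\Pi_j=\operatorname{diag}(I_j,0)$ for $0\le j\le n$. Subscripts $11,12,21,22$ refer to the corresponding block partition. The *basis constant* of $M\succ0$ is

$$\chi(M)=\max_{1\le j<n}\|\Pi_j\|_M .$$

**Lemma 3.** *Let $M\succ0$, $1\le j<n$ and $\gamma_j=\|M_{11}^{-1/2}M_{12}M_{22}^{-1/2}\|_2$. Then*

$$\|\Pi_j\|_M^2=\rho\big((M^{-1})_{11}M_{11}\big)=\frac1{1-\gamma_j^2}.$$

*Proof.* For a fixed first block $x_1$, the minimum of $x^\top Mx$ is $x_1^\top M_0x_1$, where

$$M_0=M_{11}-M_{12}M_{22}^{-1}M_{21}=\big((M^{-1})_{11}\big)^{-1}.$$

All three quantities equal the maximum of $x_1^\top M_{11}x_1/x_1^\top M_0x_1$. □

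## 3 A preconditioner for the generalized Gauss-Seidel method

In this section $\sigma_{\min}(A)>1$, and $A$ need not be symmetric. Put

$$C=A^{-1},\qquad W=I-CC^\top\succ0 .$$

For $0<q\le1$ let $D_j=q\Pi_j+(I-\Pi_j)$, and consider the conditions

$$D_j^2-CD_j^2C^\top\succ0,\qquad j=0,1,\dots,n. \tag{6}$$

They are equivalent to $\sigma_{\min}(D_j^{-1}AD_j)>1$, and they always hold for $j=0$ and $j=n$. Define

$$\tau(A)=\inf\{q\in(0,1]:\ (6)\text{ holds}\}.$$

The matrices in (6) are affine in $q^2$ and positive definite at $q=1$. Hence (6) holds for all $q\in(\tau(A),1]$. Since $\|D_j^{-1}CD_j\|_2\le\|C\|_2/q$, we have

$$\tau(A)\le\|A^{-1}\|_2<1. \tag{7}$$

Fix $q\in(\tau(A),1)$ and let $\lambda=q^2/(1-q^2)$. For $\|T\|_2<1$ define

$$\Sigma(T)=\lambda W-(C-T)(I-T^\top T)^{-1}(C-T)^\top .$$

Let $\mathcal F$ be the set of lower triangular $T$ with $\|T\|_2<1$ and $\Sigma(T)\succ0$.

**Lemma 4.** *The set $\mathcal F$ is nonempty, convex and open in the space of lower triangular matrices. The function $\log\det\Sigma(T)$ is concave on $\mathcal F$ and attains its maximum there.*

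*Proof.* Consider

$$\mathcal H(T)=\begin{pmatrix}I+\lambda W&C&I\\ C^\top&I&T^\top\\ I&T&I\end{pmatrix}.$$

The Schur complement of its last diagonal block is

$$\begin{pmatrix}\lambda W&C-T\\ (C-T)^\top&I-T^\top T\end{pmatrix}, \tag{8}$$

and one further Schur complement gives $\Sigma(T)$. So a lower triangular $T$ lies in $\mathcal F$ if and only if $\mathcal H(T)\succ0$. Since $\mathcal H$ is affine, $\mathcal F$ is open and convex. Schur complements are matrix concave, so $\log\det\Sigma(T)$ is concave.

To see that $\mathcal F\ne\emptyset$, regard the $t_{il}$ with $l\le i$ as unknown. In the trailing $2n\times2n$ block of $\mathcal H(T)$, the entry $t_{il}$ has position $(n+i,l)$. The unknown entries are therefore exactly those at distance at least $n$ from the diagonal. Eliminating the leading block $I+\lambda W\succ0$ only subtracts a known matrix from the trailing block.

By Lemma 2, it suffices to check the principal submatrices of $\mathcal H(T)$ formed by the leading block and the trailing indices $j+1,\dots,j+n$, for $j=0,\dots,n$. On these trailing indices $\mathcal H(T)$ is the identity, because $t_{il}=0$ for $i\le j<l$. The Schur complement of this identity block is

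$$I+\lambda W-C(I-\Pi_j)C^\top-\Pi_j=\frac{D_j^2-CD_j^2C^\top}{1-q^2},$$

which is positive definite by (6).

Finally, let $T$ lie in the compact closure of $\mathcal F$, so that (8) is positive semidefinite. If $\|Tv\|_2=\|v\|_2$ for some $v\ne0$, semidefiniteness forces $(C-T)v=0$. This contradicts $\|C\|_2<1$. Hence $\|T\|_2<1$ on the closure, and $\det\Sigma$ is continuous there. On the boundary $\mathcal H(T)$ is singular, so $\det\Sigma(T)=0$. The maximum is thus attained in $\mathcal F$. □

The preconditioner is computed once, independently of $b$.

**Algorithm 1. Construction of the preconditioner**

1. Choose $q\in(\tau(A),1)$.
2. Find $T\in\mathcal F$ maximizing $\log\det\Sigma(T)$, and set $\Sigma=\Sigma(T)$.
3. Set $N=(C-T)(I-T^\top T)^{-1}$ and $V=I-NT^\top$.
4. Factor $V^\top\Sigma^{-1}V=L^\top L$ with $L$ lower triangular.
5. Set $P=LV^{-1}A^{-1}$.

**Theorem 1.** *Let $\sigma_{\min}(A)>1$ and $\tau(A)<q<1$. Then Algorithm 1 produces an admissible $P$ for which the PGGS method (3) has $\hat q\le q$. For all $b$ and $x^{(0)}$, the iterates converge to the solution of (1), and the residuals $r^{(k)}=Ax^{(k)}-|x^{(k)}|-b$ satisfy*

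$$\|r^{(k)}\|_*\le\frac{\sqrt2\,q^k}{(1-q)^{3/2}}\,\|r^{(0)}\|_*,\qquad\text{where }\ \|r\|_*^2=r^\top(AA^\top-I)^{-1}r. \tag{9}$$

*In particular, $q_{\rm PGGS}(A)\le\tau(A)$.*

*Proof.* Put $Y=I-T^\top T$ and $Z=V(I-TT^\top)V^\top$. The definitions of $N$ and $V$ give

$$I=V+NT^\top,\qquad C=VT+N. \tag{10}$$

Insert these into $W=I\,I^\top-CC^\top$. The mixed terms cancel, and

$$W=Z-NYN^\top .$$

Hence $Z\succ0$ and $V$ is nonsingular, so steps 4 and 5 are well defined. Moreover,

$$\Sigma=\lambda W-NYN^\top=\frac{q^2Z-NYN^\top}{1-q^2}.$$

Since $\Sigma\succ0$, we obtain

$$\|Z^{-1/2}NY^{1/2}\|_2<q,\qquad (1-q^2)Z\preceq W\preceq Z. \tag{11}$$

We next identify the triangular parts of $PA$ and $P$. The derivative of $\Sigma(T)$ in the direction $\Delta$ is

$$\Delta N^\top+N\Delta^\top-N(\Delta^\top T+T^\top\Delta)N^\top=V\Delta N^\top+N\Delta^\top V^\top .$$

As $T$ is an interior maximizer, $\operatorname{tr}(\Delta^\top V^\top\Sigma^{-1}N)=0$ for every lower triangular $\Delta$. Thus $V^\top\Sigma^{-1}N$ is strictly upper triangular, and so is

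$$U:=LV^{-1}N=L^{-\top}V^\top\Sigma^{-1}N .$$

Multiplying (10) by $LV^{-1}$ gives

$$PA=L+UT^\top,\qquad P=LT+U .$$

Therefore $L_1=L$, $L_2=LT$, $U_1=-UT^\top$ and $U_2=-U$. Since $|t_{ii}|<1$, the matrix $P$ is admissible. After multiplication by $VL^{-1}$, iteration (3) reads

$$V\big(x^{(k+1)}-T|x^{(k+1)}|\big)=N\big(|x^{(k)}|-T^\top x^{(k)}\big)+Cb. \tag{12}$$

To prove contraction, take any $x,x'\in\mathbb R^n$ and put

$$\xi=x-x',\qquad \eta=|x|-|x'|,\qquad a=\xi-T\eta,\qquad c=\eta-T^\top\xi .$$

Define the norm $\nu(a)=\|Z^{-1/2}Va\|_2$, so that $\nu(a)^2=a^\top(I-TT^\top)^{-1}a$. Expanding, and using $(I-TT^\top)^{-1}T=TY^{-1}$, we find

$$\nu(a)^2-c^\top Y^{-1}c=\|\xi\|_2^2-\|\eta\|_2^2\ge0 .$$

Together with (11), this yields

$$\|Z^{-1/2}Nc\|_2\le q\,\nu(a). \tag{13}$$

Apply one step of (12) to both $x$ and $x'$, and let $a^+$ be the new value of $a$. Then $Va^+=Nc$, so $\nu(a^+)\le q\,\nu(a)$. Since $a$ is the difference of the two states $x-T|x|$ and $x'-T|x'|$, Lemma 1 gives $\hat q\le q$. Taking $x'$ to be the solution of (1) proves convergence.

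For this choice of $x'$, the residual $r$ of $x$ satisfies $Cr=\xi-C\eta=Va-Nc$ by (10). Hence (13) gives

$$(1-q)\nu(a)\le\|Z^{-1/2}Cr\|_2\le(1+q)\nu(a).$$

Also $\|r\|_*=\|W^{-1/2}Cr\|_2$. By (11),

$$(1-q)\,\nu(a)\le\|r\|_*\le\frac{1+q}{\sqrt{1-q^2}}\,\nu(a),$$

and (9) follows. □

For symmetric matrices, $\tau(A)$ has a closed form.

**Lemma 5.** *Let $A$ be symmetric with $\sigma_{\min}(A)>1$, and let $\chi=\chi(M)$ with $M$ as in (2). Then*

$$\tau(A)^2=\frac{\chi-1}{\chi+1}.$$

*Proof.* The matrix $M$ is symmetric. Its eigenvalues are the numbers $(t-1)/(t+1)$, where $t$ is an eigenvalue of $A$. They are positive because $|t|>1$.

Fix $1\le j<n$ and $0<q<1$, and put $\tilde A=D_j^{-1}AD_j$ and $\tilde M=D_j^{-1}MD_j$. Then

$$(\tilde A+I)(\tilde M+\tilde M^\top)(\tilde A+I)^\top=2(\tilde A\tilde A^\top-I).$$

So the $j$-th condition in (6) holds if and only if

$$\frac{\tilde M+\tilde M^\top}{2}=\begin{pmatrix}M_{11}&\theta M_{12}\\ \theta M_{21}&M_{22}\end{pmatrix}\succ0,\qquad\theta=\frac{q+q^{-1}}2 .$$

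This means $\gamma_j<2q/(1+q^2)$. By Lemma 3 it is equivalent to $\|\Pi_j\|_M<(1+q^2)/(1-q^2)$. Hence (6) holds exactly when $q^2>(\chi-1)/(\chi+1)$. □

**Remark 2.** Wielandt's inequality gives $\gamma_j\le(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $M$. So in the symmetric case $\tau(A)\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The $\gamma_j$ are invariant under symmetric diagonal scaling, so this remains true when $\kappa$ is minimized over all such scalings.

**Remark 3.** Maximality of $T$ was used only to bring (12) into the form (3). Any $T\in\mathcal F$ makes (12) a one-sweep method satisfying (9). In either form, one sweep costs $O(n^2)$ operations.

## 4 A lower bound for all one-sweep methods

We may always assume that $R$ in (5) has rank $n$. Indeed, enlarge the state by a vector $u'\in\mathbb R^n$ that is added to the right-hand side of the first equation and is reset to zero in every step. Consistency and $T$ are preserved. If $\|B_S\|\le q$ for all $S$, with $q>0$, then the enlarged matrices satisfy the same bound in the norm $\|u\|+c\|u'\|_2$ for large $c$.

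The next lemma shows that consistency ties together the behaviour of a method in different orthants.

**Lemma 6.** *Let $\sigma_{\min}(A)>1$, consider a one-sweep method with $\hat q<1$, and put $\Phi_S=I-B_S$. Then*

$$X_{S'}\Phi_{S'}^{-1}\Phi_S=(A-S')^{-1}(A-S)X_S\qquad\text{for all }S,S'\in\mathcal S. \tag{14}$$

*Proof.* The hypotheses make all $A-S$ and all $\Phi_S$ nonsingular. Consider the pairs $(x,y)$ for which some $w$ satisfies

$$x-Ty=Rw+R_0(Ax-y),\qquad w=Gw+Hy+H_0(Ax-y).$$

These pairs form a linear subspace. By consistency it contains every pair $(x,|x|)$, so it is all of $\mathbb R^{2n}$. Taking the pair $(z,Az)$, we find for every $z$ a vector $w$ with

$$z-TAz=Rw,\qquad w-Gw=HAz. \tag{15}$$

Given $u$, put

$$x=X_Su,\qquad x'=(A-S')^{-1}(A-S)x,\qquad z=x'-x .$$

Then $Az=S'x'-Sx$. Choose $w$ as in (15) and let $u'=u+w$. We get

$$Ru'=x-TSx+z-TAz=x'-TS'x',$$

so $x'=X_{S'}u'$. Furthermore,

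$$\Phi_{S'}u'=u'-Gu'-HS'x'=u-Gu-HSx=\Phi_Su .$$

Thus $x'=X_{S'}\Phi_{S'}^{-1}\Phi_Su$, which is (14). □

We now apply (14) around a cycle of four orthants. This produces eigenvalues that do not depend on the method.

**Theorem 2.** *Let $\sigma_{\min}(A)>1$ and let $M$ be given by (2). For every one-sweep method with $\hat q<1$ and every $1\le j<n$,*

$$\rho\big((M^{-1})_{11}M_{11}\big)\le\Big(\frac{1+\hat q}{1-\hat q}\Big)^2. \tag{16}$$

*If $T$ is diagonal, then (16) holds with any nonempty proper index set in place of $\{1,\dots,j\}$.*

*Proof.* Take $q\in(\hat q,1)$. We may assume that $R$ has rank $n$ and that $\|B_S\|\le q$ for all $S$. For signs $s,t$ let $S_{st}=\operatorname{diag}(sI_j,tI_{n-j})$, and write $X_{st}$ and $\Phi_{st}$ accordingly. Let $J=(I_j\ \ 0)$.

Since $T$ is lower triangular,

$$JX_{s+}=JX_{s-}=(I-sT_{11})^{-1}JR=:Y_s,$$

and $Y_s$ has rank $j$. Comparing columns, we have

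$$(A-S_{--})^{-1}(A-S_{+-})=M\Pi_j+(I-\Pi_j),$$

$$(A-S_{++})^{-1}(A-S_{-+})=M^{-1}\Pi_j+(I-\Pi_j).$$

Multiplying (14) by $J$ in these two cases gives

$$Y_-\Phi_{--}^{-1}\Phi_{+-}=M_{11}Y_+,\qquad Y_+\Phi_{++}^{-1}\Phi_{-+}=(M^{-1})_{11}Y_- .$$

Consequently $\Gamma=\Phi_{++}^{-1}\Phi_{-+}\Phi_{--}^{-1}\Phi_{+-}$ satisfies

$$Y_+\Gamma=(M^{-1})_{11}M_{11}\,Y_+ .$$

If $v^\top$ is a left eigenvector of $(M^{-1})_{11}M_{11}$, then $v^\top Y_+\neq0$ is a left eigenvector of $\Gamma$ with the same eigenvalue. Since $\|\Phi_S\|\le1+q$ and $\|\Phi_S^{-1}\|\le1/(1-q)$,

$$\rho\big((M^{-1})_{11}M_{11}\big)\le\|\Gamma\|\le\Big(\frac{1+q}{1-q}\Big)^2 .$$

Letting $q\downarrow\hat q$ proves (16). A diagonal $T$ remains lower triangular after any renumbering of the unknowns, which gives the last assertion. □

We can now prove the main result.

**Theorem 3.** *Let $A$ be symmetric with $\sigma_{\min}(A)>1$, and let $\chi=\chi\big((A+I)^{-1}(A-I)\big)$. Then*

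$$\frac{\chi-1}{\chi+1}=\tau(A)^2\le q_{\rm all}(A)\le q_{\rm PGGS}(A)\le\tau(A).$$

*In particular, $q_{\rm PGGS}(A)^2\le q_{\rm all}(A)$, and*

$$\frac1{\chi+1}\le1-q_{\rm PGGS}(A)\le1-q_{\rm all}(A)\le\frac2{\chi+1}. \tag{17}$$

*Proof.* By Theorem 2 and Lemma 3, every one-sweep method with $\hat q<1$ satisfies $\chi\le(1+\hat q)/(1-\hat q)$. This is the lower bound. The upper bound is Theorem 1, and the value of $\tau(A)$ is given by Lemma 5. For (17), use $1-\sqrt{1-t}\ge t/2$ with $t=2/(\chi+1)$. □

Thus, for symmetric $A$, adding stationary relaxation, momentum or auxiliary variables can at most double the optimal rate $-\log q_{\rm PGGS}(A)$.

The next theorem shows that neither exponent of $\tau(A)$ in Theorem 3 can be improved.

**Theorem 4.** *(a) If $A^{-1}=\begin{pmatrix}0&c\\c&0\end{pmatrix}$ with $0<c<1$, then $q_{\rm all}(A)=q_{\rm PGGS}(A)=\tau(A)^2=c^2$.*

*(b) Let $n\ge3$ be odd and $\varepsilon=8^{2-n}$. Let $A^{-1}$ be $\varepsilon$ times the adjacency matrix of the cycle $1,2,\dots,n$. Then $\varepsilon\le\tau(A)\le2\varepsilon$ and $q_{\rm all}(A)\ge\tau(A)/144$.*

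*Proof.* (a) Here $\|D_1^{-1}CD_1\|_2=c/q$, so $\tau(A)=c$. For $P=A^{-1}$ we get

$$B_S=\begin{pmatrix}c^2s_1s_2&cs_2\\0&0\end{pmatrix},$$

whence $\hat q=c^2$. Now apply Theorem 3.

(b) The adjacency matrix of an odd cycle is nonsingular and has norm $2$, so $\tau(A)\le2\varepsilon$ by (7). The $(1,2)$ entry of $D_1^{-1}CD_1$ is $\varepsilon/q$, so $\tau(A)\ge\varepsilon$.

Take a one-sweep method with $R$ of rank $n$, and a norm with $\|B_S\|\le q$ for all $S$. It suffices to show $q\ge\varepsilon/72$, and we may assume $q\le1/10$.

By (14), the matrix $(I-CS)X_S\Phi_S^{-1}$ does not depend on $S$. Denote its rows by $z_i$ and the rows of $X_S$ by $\xi_i=\xi_i(S)$, and measure rows in the dual norm. With indices modulo $n$,

$$\xi_i-\varepsilon s_{i-1}\xi_{i-1}-\varepsilon s_{i+1}\xi_{i+1}=z_i-z_iB_S. \tag{18}$$

Let $m_i=\max_S\|\xi_i(S)\|>0$. Choose $l$ maximizing $8^lm_l$, and put $w_i=8^{l-i}m_l$ for $1\le i\le n$. Then

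$$m_i\le w_i,\qquad m_l=w_l,\qquad \varepsilon w_1=8w_n .$$

Since $\varepsilon\le1/8$ and $q\le1/10$, equation (18) gives

$$\|z_i\|\le\tfrac{10}3w_i\quad(i<n),\qquad \|z_n\|\le\tfrac{100}9w_n .$$

Start from an $S$ at which $m_l$ is attained, and change the sign $s_l$. By triangularity, $(1-t_{ii}s_i)\xi_i$ depends only on $s_1,\dots,s_{i-1}$. So $\xi_1,\dots,\xi_{l-1}$ are unchanged, and $\xi_l$ is multiplied by a positive number. Hence $s_l\xi_l$ changes by a vector of norm at least $m_l$. The right-hand side of (18) changes by at most $2q\|z_i\|$.

If $l=1$, row $n$ of (18) gives

$$8w_n=\varepsilon m_1\le2m_n+2\varepsilon m_{n-1}+2q\|z_n\|\le\big(4+\tfrac{20}9\big)w_n,$$

which is impossible. So $l\ge2$, and we use row $l-1$. Apart from $\varepsilon s_l\xi_l$, the only term on the left that can change is $\varepsilon s_n\xi_n$, in the case $l=2$. It changes by at most $2\varepsilon w_n\le\varepsilon w_2/4$. Therefore

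$$\tfrac34\varepsilon w_l\le\tfrac{20}3q\,w_{l-1}=\tfrac{160}3q\,w_l,$$

and $q\ge9\varepsilon/640\ge\varepsilon/72$. □

## 5 Examples

We estimate the optimal factors analytically for two families of the form $A=I+K$ with $K\succ0$. Here $M=(2I+K)^{-1}K$, so

$$K/(2+\|K\|_2)\preceq M\preceq K/2 .$$

For every matrix $X$, the norms $\|X\|_M$ and $\|X\|_K$ therefore agree up to the factor $(1+\|K\|_2/2)^{1/2}$. This factor is bounded in both families, so we may work with $K$ instead of $M$.

For a bounded function $f$ on $[-\pi,\pi]^d$, the Toeplitz matrix $K(f)$ on the grid $\{1,\dots,m\}^d$ is defined by

$$x^\top K(f)y=\frac1{(2\pi)^d}\int f\,\overline{p_x}\,p_y\,d\theta,\qquad p_x(\theta)=\sum_vx_ve^{iv\cdot\theta}.$$

The $n=m^d$ unknowns are ordered lexicographically, and $m\ge2$.

**Example 1.** Let $d=1$. A periodic function $f\ge0$ is an *$A_2$ weight* if

$$\sup_Q\Big(\frac1{|Q|}\int_Qf\Big)\Big(\frac1{|Q|}\int_Q\frac1f\Big)<\infty,$$

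where $Q$ runs over all intervals. We use the following theorem [10, 13]. For an integrable $f\geq 0$ that is not almost everywhere zero, the projection $\sum_kc_ke^{ik\theta}\mapsto\sum_{k\le0}c_ke^{ik\theta}$ is bounded on trigonometric polynomials in the norm of $L^2(f\,d\theta)$ if and only if $f$ is an $A_2$ weight.

**Theorem 5.** *Let $f\ge0$ be even, bounded, measurable and not almost everywhere zero, and let $A_n=I+K(f)\in\mathbb R^{n\times n}$. The following are equivalent.*

*(a) $\sup_nq_{\rm PGGS}(A_n)<1$.*

*(b) $\sup_nq_{\rm all}(A_n)<1$.*

*(c) $f$ is an $A_2$ weight.*

*Proof.* The matrices $K(f)$ are real, symmetric and positive definite. By (17), each of (a) and (b) says that $\|\Pi_j\|_{K(f)}$ is bounded uniformly in $j$ and $n$. Multiplication by $e^{-ij\theta}$ is an isometry of $L^2(f\,d\theta)$. It turns $\Pi_j$ into the projection above, restricted to the frequencies $1-j,\dots,n-j$. Every trigonometric polynomial has its frequencies in such a range, so uniform boundedness is equivalent to (c). □

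An $A_2$ weight may vanish, as $|\theta|^\alpha$ does for $0<\alpha<1$. The rate can thus be independent of $n$ although $\|A_n^{-1}\|_2\to1$. The constant in (9) is then independent of $n$ as well.

**Example 2.** Let $K_\alpha=K(f_\alpha)$ be the discrete fractional Laplacian, with

$$f_\alpha(\theta)=\Big(\sum_{l=1}^d(2-2\cos\theta_l)\Big)^{\alpha/2},\qquad0<\alpha\le2 .$$

For $\alpha=d=2$, the matrix $I+K_2$ is that of [6, Example 4] with shift $1$. The shifts tested in [6] do not satisfy $\sigma_{\min}(A)>1$ and are not covered here.

**Theorem 6.** *Let $A=I+K_\alpha$. There are constants $c,c'>0$, depending only on $d$ and $\alpha$, such that the following hold for all $m\ge2$.*

*(a) If $0<\alpha<1$, then $1-q_{\rm PGGS}(A)\ge c$.*

*(b) If $\alpha=1$, then $1-q_{\rm PGGS}(A)\ge c/\log m$.*

*(c) If $\alpha=2$, then $c\,m^{-1/2}\le1-q_{\rm PGGS}(A)\le1-q_{\rm all}(A)\le c'm^{-1/2}$.*

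*(d) If $0<\alpha\le2$, every one-sweep method with diagonal $T$ has $1-\hat q\le c'm^{-\alpha/2}$.*

*Proof.* Put $g_\alpha(\theta)=|1-e^{i\theta}|^\alpha$, and let $G_\alpha=K(g_\alpha)$ be the one-dimensional matrix of order $m$. We have

$$\frac1d\sum_lg_\alpha(\theta_l)\le f_\alpha(\theta)\le\sum_lg_\alpha(\theta_l). \tag{19}$$

The quadratic form with symbol $\sum_lg_\alpha(\theta_l)$ is the sum of the forms $G_\alpha$ over all grid lines. An initial lexicographic segment meets each grid line in an initial segment of that line. Hence

$$\chi(K_\alpha)\le\sqrt d\,\chi(G_\alpha).$$

By (17), the lower bounds on $1-q_{\rm PGGS}(A)$ follow from upper bounds on $\chi(G_\alpha)$.

(a) We use the argument of Helson and Szegő [10]. Let $\phi=\pi\alpha/2$ and $h=(1-e^{i\theta})^\alpha$. Then $|h|=g_\alpha$ and $|\arg h|\le\phi$, so

$$|g_\alpha-h\cos\phi|\le g_\alpha\sin\phi .$$

Let $x=\Pi_jx$ and $y=(I-\Pi_j)y$. Then $\overline{p_x}p_y$ has only positive frequencies and $h$ has only nonnegative ones, so $\int h\,\overline{p_x}p_y\,d\theta=0$. The Cauchy-Schwarz inequality gives

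$$|x^\top G_\alpha y|\le\sin\phi\,\|x\|_{G_\alpha}\|y\|_{G_\alpha}.$$

By Lemma 3, $\chi(G_\alpha)\le1/\cos\phi\le1/(1-\alpha)$.

(b) Let $\beta=1-1/\log(m+1)\in(0,1)$ and $\|x\|_2=1$. Since $g_1\ge g_2/2$,

$$t:=x^\top G_1x\ge\tfrac12\lambda_{\min}(G_2)\ge(m+1)^{-2}.$$

Jensen's inequality gives $x^\top G_\beta x\le t^\beta\le e^2t$. Also $g_1\le2g_\beta$. Hence $G_1/2\preceq G_\beta\preceq e^2G_1$, and the bound from (a) yields $\chi(G_1)\le\sqrt2\,e\log(m+1)$.

(c) With $x_0=x_{m+1}=0$ we have $x^\top G_2x=\sum_{i=0}^m(x_{i+1}-x_i)^2$. Therefore

$$\|\Pi_jx\|_{G_2}^2\le\|x\|_{G_2}^2+x_j^2\le(1+j)\|x\|_{G_2}^2,$$

and $\chi(G_2)\le\sqrt m$.

For the opposite estimate, let $x$ be the unit vector proportional to $\prod_l\sin\frac{\pi v_l}{m+1}$. It satisfies

$$x^\top K_2x\le\frac{d\pi^2}{(m+1)^2}. \tag{20}$$

Let $\Pi$ project onto the initial segment $v_1\le\lceil m/2\rceil$. Counting only the grid edges across this cut, we get

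$$\|\Pi x\|_{K_2}^2\ge\sum_{v_1=\lceil m/2\rceil}x_v^2\ge\frac1{m+1}.$$

Thus $\chi(K_2)^2\ge(m+1)/(d\pi^2)$, and (17) applies.

(d) For the same $x$, Jensen's inequality and (20) give $x^\top K_\alpha x\le\big(d\pi^2/(m+1)^2\big)^{\alpha/2}$. Let $\Pi$ project onto a checkerboard colour class with $\|\Pi x\|_2^2\ge1/2$. Then $\|\Pi x\|_{K_2}^2=2d\|\Pi x\|_2^2\ge d$. Since $f_\alpha\ge(4d)^{\alpha/2-1}f_2$, we obtain

$$\|\Pi\|_{K_\alpha}^2\ge\frac14\Big(\frac{2(m+1)}\pi\Big)^\alpha .$$

Lemma 3 and the last assertion of Theorem 2 give $1-\hat q\le2/(1+\|\Pi\|_M)$, which proves (d). □

For $\alpha=2$, unpreconditioned GGS has $\hat q\ge\cos^2\frac\pi{m+1}$, because its matrix $B_I$ is similar to the Gauss-Seidel matrix of $K_2$ (see [24]). So $1/(1-\hat q)$ is at least of order $m^2$ for GGS, and at least of order $m$ for the methods with $T=0$ listed in Section 2. A suitable preconditioner reduces it to order $\sqrt m$. No preconditioner, sparse or dense, achieves a lower order.

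**Remark 4.** For $0<\alpha<1$, the function $h$ above also gives mesh independence without forming a dense $P$. Put

$$\omega=\frac1{\cos\phi}\sum_l(1-e^{i\theta_l})^\alpha,\qquad \Omega=K(\omega),\qquad c_0=\frac d{\cos\phi}.$$

The matrix $\Omega$ is real and lower triangular, with positive diagonal. By (19), $\operatorname{Re}\omega\ge f_\alpha$ and $|\omega-f_\alpha|\le c_0f_\alpha$. Consider the iteration

$$(I+\Omega)x^+-|x^+|=(\Omega-K_\alpha)x+b .$$

We apply the usual descent argument for splittings (compare [19]). The gradient of

$$E(x)=\tfrac12\|x\|_{K_\alpha}^2+\sum_i\min(x_i,0)^2-b^\top x$$

is $Ax-|x|-b$. With $s=x^+-x$ we have $\nabla E(x^+)=(K_\alpha-\Omega)s$. Convexity of $E-\frac12\|\cdot\|_{K_\alpha}^2$ and the two bounds on $\omega$ give

$$E(x)-E(x^+)\ge\tfrac12\|s\|_{K_\alpha}^2,\qquad E(x^+)-\min E\le\tfrac12c_0^2\|s\|_{K_\alpha}^2 .$$

Hence each sweep multiplies $E-\min E$ by at most $c_0^2/(1+c_0^2)$. The matrix $\Omega$ couples unknowns only along grid lines. Given the Toeplitz coefficients, the FFT and the on-line convolution technique of [9] perform a sweep in $O(n\log^2n)$ operations for fixed $d$.

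## 6 Conclusion

For every $A$ with $\sigma_{\min}(A)>1$, we have constructed a left preconditioner that makes the GGS method globally convergent at an explicit rate. For symmetric $A$, the optimal rate is determined within a factor two by a basis constant. The limit applies to all one-sweep methods, including PGGS with any admissible $P_\beta$ from [6]. For Toeplitz families, this identifies mesh-independent convergence with the $A_2$ condition.

The bounds count sweeps and do not include the cost of forming $P$. We have not shown that they match for nonsymmetric matrices. The lower bound does not cover nonstationary or Newton-type methods. These cases, and the best choice of the ordering of the unknowns, remain open.
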